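# Minimax Analysis of Two-Step Estimators of Density Ratios, with a Comparison to Density Differences

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density ratio can be estimated directly from two samples, or in two steps by dividing two separately computed density estimates. We determine how far the second approach can be improved for the model $\exp(\theta_0+\theta_1x+\theta_2x^2)$ used by Kanamori and Sugiyama. The parameters and the denominator density are unrestricted, except that the symmetrized Kullback–Leibler divergence is at most one, and the error is measured by a bounded $L_1$-type loss. A direct estimator has risk $O(n^{-1/2})$. We prove that every two-step estimator has worst-case risk at least of order $1/\log n$, and that this order is attained when the two halves share a random seed. For a model consisting of a constant and one Gaussian kernel of unknown width, no quotient of separate estimates is uniformly consistent. In contrast, a difference of two normal densities can be estimated in two steps with $L_1$-error $O(n^{-1/4}\log n)$, provided that the standard deviations lie in a range polynomial in $n$.

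**Keywords:** density ratio; density difference; two-step estimator; minimax lower bound; semi-parametric model

## 1. Introduction

Many statistical tasks depend on two probability densities, $p$ and $q$, only through the ratio $p/q$ or the difference $p-q$. Kanamori and Sugiyama [1] estimated both functions directly with Bregman scores and compared the resulting estimators of the $L_1$-distance. Their starting point is that one should avoid estimating $p$ and $q$ separately and then combining the results. This view is often traced to Vapnik's principle [2], and it underlies much of the literature on direct estimation [3,4].

The evidence for this view concerns particular density estimators, and it is not one-sided. In the experiments of [1], the two-step method with correctly specified density models was competitive. One may therefore ask whether a better first step, designed with full knowledge of the model for the ratio or the difference, could close the gap.

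In this paper, we answer this question for the density-ratio model used in Section 8 of [1]. We consider all pairs in the model whose symmetrized Kullback–Leibler divergence is at most one, under a bounded $L_1$-type loss. The minimax risk of two-step estimators with a shared random seed is of exact order $1/\log n$. Hence, a small error $\epsilon$ requires $\exp(\Theta(1/\epsilon))$ samples in two steps, while $O(\epsilon^{-2})$ samples suffice for a direct estimator. We then give another three-parameter ratio model for which no sample size suffices in two steps. Finally, we show that the non-scale density-difference model of [1] admits a polynomial two-step rate when its widths lie in a polynomial range.

Several earlier studies are related to ours. Direct ratio estimators that need no model for the individual densities were analyzed in [5,6]. The closest comparison is [7], where separate maximum likelihood estimation is compared asymptotically with direct methods, with and without misspecification. Generative and discriminative classifiers were compared in [8,9], and bandwidth selection for differences and ratios of kernel estimators was studied in [10,11]. These comparisons fix the form of the density estimator. To our knowledge, no earlier result separates direct ratio estimation from *all* two-step estimators.

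Our proofs borrow several ideas. Hiding fine structure from a finite sample is classical [12], and the path of Gaussian tilts below resembles stochastic localization [13]. The upper bound uses correlated sampling [14], in the spirit of replicable learning [15]. The inconsistency proof combines a Ramsey argument, as in [16], with the stability of Hilbert space [17]. The difference estimator uses wavelet thresholding [18].

Section 2 defines the problem. Section 3 gives the matching bounds, and Section 4 gives the inconsistency result. Density differences are treated in Section 5, and Section 6 concludes. The theorems are proved in the appendices.

## 2. Direct and Two-Step Estimation

Let $p$ and $q$ be Lebesgue densities on $\mathbb R$, with distributions $P$ and $Q$. For $n\ge2$, we observe independent i.i.d. samples
$$X=(x_1,\dots,x_n)\sim p,\qquad Y=(y_1,\dots,y_n)\sim q,$$
whose empirical distributions are $P_n$ and $Q_n$. We write $\phi(\cdot;\mu,\sigma)$ for the density of $N(\mu,\sigma^2)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

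### 2.1. Models and Loss Function

We consider two density-ratio models:
$$\mathcal M_{\exp}=\{\exp(\theta_0+\theta_1x+\theta_2x^2)\mid\theta\in\mathbb R^3\},$$
$$\mathcal M_{\rm ker}=\{\theta_0+\theta_1e^{-x^2/(2\sigma^2)}\mid\theta_0>0,\ \theta_1\ge0,\ \sigma>0\}.$$
The first is the model of [1]. For a model $\mathcal M$, let $\mathcal P(\mathcal M)$ be the set of pairs such that $p=rq$ for some $r\in\mathcal M$ and
$$J(p,q)=\int(p-q)\log r\,dx\le1 .$$
The pair $N(0,1)$, $N(1,1)$ used in [1] belongs to $\mathcal P(\mathcal M_{\exp})$.

Let $h(r)=(r-1)/(r+1)=\tanh(\frac12\log r)$. The loss of an estimate $\hat r$ is
$$L(\hat r)=\int|h(\hat r)-h(r)|\,(p+q)\,dx. \tag{1}$$
Since $(p+q)h(r)=p-q$, this is the $L_1$-error of the density difference induced by $\hat r$. It puts ratios and differences on the same scale, and it is at most four. Moreover, $L(\hat r)\le2\int|\hat r-r|q\,dx$, so our lower bounds also hold for the $L_1(q)$-error.

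### 2.2. Two-Step Approach

**Definition 1.** *Let $\omega$ be a random seed independent of the data, and let*
$$\hat p(z)=A(z;X,\omega),\qquad\hat q(z)=B(z;Y,\omega)$$
*for measurable real-valued functions $A$ and $B$. Then $\hat p-\hat q$ is a two-step difference estimator. If $A,B>0$, then $\hat p/\hat q$ is a two-step ratio estimator. Its product with a positive measurable scalar $\Lambda(X,Y,\omega)$ is a rescaled two-step ratio estimator.*

The functions $A$ and $B$ may differ, and they may depend on $n$ and on the model. They need not integrate to one or be close to $p$ and $q$. The only restriction is that each uses one sample. Kernel estimators with separately selected bandwidths are covered, while a bandwidth selected from the pooled data is not. Rescaling covers the usual normalization $\frac1n\sum_j\hat r(y_j)=1$.

### 2.3. Direct Approach

The following benchmark is a standard minimum-distance argument. Define
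$$D=\sup_I|P_n(I)-P(I)|+\sup_I|Q_n(I)-Q(I)|, \tag{2}$$
where $I$ ranges over intervals. The Dvoretzky–Kiefer–Wolfowitz inequality [19] gives $\mathbb ED\le Cn^{-1/2}$.

**Proposition 1.** *For $\mathcal M=\mathcal M_{\exp}$ or $\mathcal M_{\rm ker}$, there is an estimator with $\sup_{\mathcal P(\mathcal M)}\mathbb EL(\hat r)\le Cn^{-1/2}$.*

*Proof.* For $s\in\mathcal M$, let
$$T_n(s)=\sup_I\Big|\int_I(1-h(s))\,dP_n-\int_I(1+h(s))\,dQ_n\Big|.$$
Its population version is $T(s)=\sup_I|\int_I(h(r)-h(s))(p+q)dx|$. The functions $1_I(1\pm h(s))$ take values in $[0,2]$, and their positive superlevel sets are unions of at most two intervals. Hence $|T_n-T|\le4D$.

Let $\hat r$ minimize $T_n$ to within $1/n$. Since $T(r)=0$, we have $T(\hat r)\le8D+1/n$. In $\mathcal M_{\exp}$, the function $\hat r-r$ changes sign at most twice. In $\mathcal M_{\rm ker}$, it is a combination of three exponentials in $x^2$, so it changes sign at most four times. Thus $L(\hat r)\le5T(\hat r)$. ∎

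## 3. Two-Step Estimation under the Exponential Model

In this section, we determine the minimax rate of two-step estimators for $\mathcal M_{\exp}$.

### 3.1. Lower Bound

The following theorem is proved in Appendix A.

**Theorem 1.** *For every $n\ge2$, every rescaled two-step ratio estimator satisfies*
$$\sup_{(p,q)\in\mathcal P(\mathcal M_{\exp})}\mathbb EL(\hat r)\ge\frac c{\log n}.$$

The idea is that quotients of separate estimates telescope along a chain of densities. We construct two chains, each of length $O(\log n)$, in which neighboring densities form a pair in the model. A sample cannot distinguish the first members of the two chains, nor their last members. The estimated ratios therefore have the same product along both chains, up to a scalar. The true products differ by a non-constant factor, so the errors along the chains add up to at least a constant.

The hard pairs consist of normal densities and countable normal mixtures, with component standard deviations between $cn^{-4}$ and $1$. The proof also gives two variants.

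- The bound is unchanged if $\hat r$ is clipped to an interval containing $[e^{-2},e^2]$.
- If the estimator is equivariant under affine maps of the data, the property emphasized in Section 4.2 of [1], then the bound holds with $\theta$ in a fixed compact set.

### 3.2. An Estimator Attaining the Bound

The ratio of two histograms is accurate at $x$ if both use the same small cell. The difficulty is to agree on that cell without seeing the other sample. We let each half spread its choice over many scales, and we couple the choices through the seed.

Let $\tau=n^{-1/10}$, $\ell=\log(1/\tau)$ and $\chi(a)=\log\min\{\tau,\max\{a,\tau^2\}\}$. For $j\in\mathbb Z$, let $I_j=I_j(x)$ be the half-open dyadic interval of length $2^j$ containing $x$. For a finite measure $\mu$, define
$$\pi_\mu(j)=\frac{\chi(\mu(I_j))-\chi(\mu(I_{j-1}))}{\ell}. \tag{3}$$
The seed is a sequence $(E_j)_{j\in\mathbb Z}$ of independent standard exponential variables. Let $j(X)$ maximize $\pi_{P_n}(j)/E_j$, and put
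$$A(x;X,\omega)=P_n(I_{j(X)})/|I_{j(X)}|. \tag{4}$$
If $\pi_{P_n}\equiv0$, put $A=1$. Apply the same rule, with the same seed, to $Y$.

**Theorem 2.** *For every $n\ge2$, the two-step ratio estimator defined by (4), with its shared seed and without rescaling, satisfies*
$$\sup_{(p,q)\in\mathcal P(\mathcal M_{\exp})}\mathbb EL(\hat r)\le\frac C{\log n}.$$

The proof is given in Appendix B. By Theorems 1 and 2, the two-step minimax risk is of order $1/\log n$, whether or not rescaling is allowed.

## 4. Two-Step Estimation under the Kernel Model

Gaussian kernel expansions with a tuned width are common in density-ratio estimation [3]. The next theorem shows that one such kernel can prevent uniform consistency. The proof is given in Appendix C.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $n$, every two-step ratio estimator without rescaling satisfies*
$$\sup_{(p,q)\in\mathcal P(\mathcal M_{\rm ker})}\mathbb EL(\hat r)\ge c .$$

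The hard pairs have $0.1\le r\le2$ on their support. The failure is therefore unrelated to the unboundedness of ratios, which causes the instability studied in [1]. On a very sparse support, each half of the estimator can effectively use only the rank of $x$ within its own sample. These two ranks do not determine $r(x)$.

## 5. Two-Step Estimation of Density Differences

For a fixed linear density-difference model, the least-squares estimator [1,4] is linear in $P_n-Q_n$, so it is already a two-step estimator. The non-scale model used in the experiments of [1] is nonlinear:
$$f=\phi(\cdot;\mu_1,\sigma_1)-\phi(\cdot;\mu_2,\sigma_2). \tag{5}$$
Like $\mathcal M_{\exp}$, it involves unknown locations and widths. Nevertheless, it admits a polynomial two-step rate, as proved in Appendix D.

**Theorem 4.** *For $\kappa>0$ and $n\ge2$, there is a non-randomized two-step difference estimator $\hat f$ such that*
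$$\mathbb E\|\hat f-f\|_1\le C_\kappa\,n^{-1/4}\log n$$
*for all densities $p,q$ whose difference has the form (5) with $\sigma_1,\sigma_2\in[n^{-\kappa},n^\kappa]$. The constant $C_\kappa$ depends only on $\kappa$.*

The same bound holds for the $L_1$-distance estimator $\|\hat f\|_1$. We do not claim that this rate is optimal. Its role is to show that a polynomial range of widths, which produces the logarithmic barrier of Theorem 1, produces no such barrier for the model (5).

## 6. Conclusions

We studied the two-step approach without restricting the first-step estimators. On $\mathcal P(\mathcal M_{\exp})$, its optimal rate under the loss (1) is $1/\log n$ when a shared seed is allowed. On $\mathcal P(\mathcal M_{\rm ker})$, an unrescaled two-step estimator cannot be uniformly consistent. A direct estimator has risk $O(n^{-1/2})$ on both classes.

These are worst-case statements, and the hard pairs depend on $n$. The lower bounds concern the ratio as a function, not the scalar $L_1$-distance. It remains open whether the seed in Theorem 2 can be removed, and what the optimal two-step rate is for the model (5).

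## A. Proof of Theorem 1

### A.1. Two Chains of Densities

Let $\delta=2^{-a}$ be the largest power of two not exceeding $c_0n^{-2}$, where $c_0\le1$ is a small absolute constant chosen below. Put $s=\delta^2$ and $K=2a$, so that $s=2^{-K}$ and $K\le C\log n$.

For $l\in\mathbb Z$, draw independent centers $b_l$ uniformly from the cells $[l\delta,(l+1)\delta)$, and define
$$w(z)=\delta\sum_l\phi(z;b_l,s).$$
Draw $l^*$ independently and uniformly from $\{0,\dots,1/\delta-1\}$, and put $b=b_{l^*}$. Then $b$ is uniform on $[0,1)$. Given $b$, the other centers remain independent and uniform on their cells.

Define the windows $g_j(z)=\exp\{-(z-\mu_j)^2/(2\sigma_j^2)\}$ by
$$(\mu_j,\sigma_j)=\begin{cases}(2^{-j}\lfloor2^jb\rfloor,\ 2^{-j}),&0\le j\le K,\\(b,\ s),&j=K+1,\\(b,\ s/\sqrt2),&j=K+2.\end{cases}$$
For $t\in[j,j+1]$, let $g_t=g_j^{\,j+1-t}g_{j+1}^{\,t-j}$. The two chains are
$$q_t^0=g_t/Z_t^0\quad(0\le t\le T_0=K+2),\qquad q_t^1=g_tw/Z_t^1\quad(0\le t\le T_1=K+1),$$
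where the $Z_t^i$ are normalizing constants. Every ratio within a chain belongs to $\mathcal M_{\exp}$.

Finally, let $u$ be an independent uniform variable on $[0,1]$, and define the test points $\xi_1=b+su$ and $\xi_2=b+s(u+1)$.

**Lemma 1.** *Let $i\in\{0,1\}$, $k\in\{1,2\}$, and $t,t'\in[j,j+1]$ for an integer $0\le j<T_i$.*

*(a) We have $J(q_{t'}^i,q_t^i)\le C(t-t')^2$ and $|\log(q^i_{t'}/q^i_t)(\xi_k)|\le C|t-t'|$.*

*(b) Let $\mathcal F_j^i$ be generated by $\mu_{j+1}$ if $j<K$ and by $b$ otherwise, together with all the centers if $i=1$. Then $q_t^i$ is $\mathcal F_j^i$-measurable, and the conditional density of $\xi_k$ given $\mathcal F_j^i$ is at most $Cq_t^i$.*

*Proof.* Put $v=(z-b)/\sigma_j$. Both $g_j$ and $g_{j+1}$ have the form $\exp\{-\lambda(v-\beta)^2/2\}$ with $1\le\lambda\le4$ and $|\beta|\le1$. With $G=\log(g_{j+1}/g_j)$, it follows that
$$g_t\le Ce^{-v^2/4},\qquad g_t\ge c\ \text{ for }|v|\le2,\qquad|G|\le C(1+v^2).$$

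Let $M=\sigma_j$ if $i=0$, and $M=\max\{\sigma_j,\delta\}$ if $i=1$. We claim that the base measure, $dz$ or $w\,dz$, gives mass at most $3M$ to each interval of length $\sigma_j$, and mass at least $M/2$ to $\{|v|\le2\}$. This is clear for $i=0$. For $i=1$, such an interval contains at most $\sigma_j/\delta+2$ centers, and Gaussian convolution preserves the resulting upper bound. The lower bound holds because at least $M/\delta$ centers lie within $\sigma_j$ of $b$, and $s\le\sigma_j$.

Summing over intervals of length $\sigma_j$ gives $cM\le Z_t^i\le CM$ and $\int G^2q_t^i\le C$. On $[j,j+1]$, the chain is an exponential family with statistic $G$. Thus $\psi(t)=\log Z_t^i$ satisfies $|\psi'|\le C$ and $0\le\psi''\le C$. Part (a) follows from
$$J=(t'-t)(\psi'(t')-\psi'(t)),\qquad\log(q_{t'}^i/q_t^i)=(t'-t)G-\psi(t')+\psi(t), \tag{6}$$
since $|v|\le2$ at the test points.

For (b), measurability is immediate, because $\mu_{j+1}$ determines $\mu_j$ when $j<K$. We always have $g_t(\xi_k)\ge c$, so the conditional density of $\xi_k$ vanishes where $g_t<c$. If $i=0$, this density is at most $2/\sigma_j$. If $i=1$, the point $b$ is conditionally uniform on a set of at least $M/(2\delta)$ centers. Since
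$$s^{-1}1_{[b_l,b_l+2s]}\le C\phi(\cdot;b_l,s),$$
the conditional density is then at most $Cw/M$. In both cases, the claim follows from $Z_t^i\le CM$. ∎

**Lemma 2.** *(a) Given $b$, the law of an $n$-sample from $q_0^1$, averaged over the other centers, is within total variation $Cn^2\delta$ of the law of an $n$-sample from $q_0^0$.*

*(b) We have $\mathbb E\|q^1_{T_1}-q^0_{T_0}\|_1\le C\delta$.*

*Proof.* Write $\gamma=q_0^0=\phi(\cdot;0,1)$. Let $\gamma_l$ be its mass on the $l$-th cell, and put $\bar q=\sum_l\gamma_l\phi(\cdot;b_l,s)$. For a standard normal variable $\zeta$ and any configuration of centers,
$$\|\gamma w-\bar q\|_1\le\sum_l\mathbb E_\zeta\int_{l\delta}^{(l+1)\delta}|\gamma(b_l+s\zeta)-\gamma(y)|\,dy\le2(\delta+s\mathbb E|\zeta|)\|\gamma'\|_1\le C\delta .$$
Normalizing $\gamma w$ gives $\|q_0^1-\bar q\|_1\le C\delta$. Since $\mathbb Ew\equiv1$, averaging over all centers gives $\|\gamma-\mathbb E\bar q\|_1\le C\delta$.

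Draw a sample from $\bar q$ by first drawing its component labels. With probability at least $1-n^2\delta$, the labels are distinct and differ from $l^*$. On this event, the centers used are independent and uniform on their cells, exactly as in a sample from $\mathbb E\bar q$. This proves (a).

The density $q^1_{T_1}$ is a normal mixture with weights proportional to $e^{-(b_l-b)^2/(4s^2)}$. Its component $l^*$ is $q^0_{T_0}$. The expected total weight of the other components is at most $\delta^{-1}\int e^{-y^2/(4s^2)}dy\le C\delta$, which proves (b). ∎

### A.2. The Telescoping Argument

Choose an absolute integer $m$ so large that both bounds in Lemma 1(a) are at most one when $|t-t'|\le1/m$. Given the centers and $b$, draw independent $n$-samples $X_t^i$ and $Y_t^i$ from $q_t^i$ at each multiple $t$ of $1/m$, with two exceptions:

- The sample $X_0^0$ is maximally coupled to $X_0^1$ given $b$.
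- The sample $X^0_{T_0}$ is maximally coupled to $X^1_{T_1}$ given $b$ and all centers.

The variables $u$ and $\omega$ are independent of everything else. By Lemma 2, for small $c_0$, the event
$$\mathcal E=\{X_0^0=X_0^1,\ X^0_{T_0}=X^1_{T_1}\}$$
has probability at least $1/2$.

For each grid point $t<T_i$ and each $t'\in\{t,t+1/m\}$, run the estimator on $(X^i_{t'},Y^i_t,\omega)$ and define its logarithmic error
$$e^i_{t',t}=\log\hat r-\log(q^i_{t'}/q^i_t).$$
Condition on $(b,u)$, and also on the centers if $i=1$. The input then has exactly the law of the experiment with $(p,q)=(q^i_{t'},q^i_t)\in\mathcal P(\mathcal M_{\exp})$. In particular, it is independent of $\xi_k$ given $\mathcal F_j^i$, where $j=\lfloor t\rfloor$.

When $|\log r|\le1$, we have $\min\{1,|\log(\hat r/r)|\}\le C|h(\hat r)-h(r)|$. Writing $R$ for the worst-case risk, Lemma 1(b) therefore gives
$$\mathbb E\min\{1,|e^i_{t',t}(\xi_k)|\}\le CR. \tag{7}$$

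For a function $F$, write $\Delta F=F(\xi_1)-F(\xi_2)$. This operation removes the rescaling factors and the normalizing constants. In the next sum, the terms involving $B$ cancel and those involving $A$ telescope:
$$S_i:=\sum_{t<T_i}\big(\Delta e^i_{t+1/m,t}-\Delta e^i_{t,t}\big)=\Delta\log\frac{A(\cdot;X^i_{T_i},\omega)}{A(\cdot;X^i_0,\omega)}-\Delta\log\frac{g_{T_i}}{g_0}.$$
On $\mathcal E$, the first term on the right is the same for both chains. Hence
$$S_1-S_0=\Delta\log\frac{g_{K+2}}{g_{K+1}}=\frac{(u+1)^2-u^2}2\ge\frac12 .$$
It follows that, on $\mathcal E$, the sum of all the quantities $\min\{1,|e^i_{t',t}(\xi_k)|\}$ is at least $1/2$. There are $4m(2K+3)\le C\log n$ of them. By (7), $CR\log n\ge1/4$, which proves the theorem.

Clipping to an interval containing $[e^{-2},e^2]$ leaves the quantities in (7) unchanged. In the coordinate $v$, the log-ratios (6) have uniformly bounded coefficients, and both $L$ and $J$ are affine invariant. These two facts give the variants in Section 3.1. ∎

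## B. Proof of Theorem 2

Since $L\le4$, we may assume that $n$ exceeds an absolute constant. Put $\nu=P+Q$ and $\rho=\log r$. The condition $J=\int\rho\tanh(\rho/2)\,d\nu\le1$ implies $\int|\rho|\,d\nu\le5$.

**Good intervals.** Choose $a$ with $\nu(|x|>a)\le\tau$. The set $\{|x|\le a,\ |\rho|\le\ell/4\}$ is a union of at most two compact intervals. Consider one of positive length $\lambda$. By equivalence of norms on quadratic polynomials, $|\rho'|\le C\ell/\lambda$ on its threefold enlargement.

Cover this interval by at most $C\tau^{-1/4}$ dyadic intervals that meet it and have length at most $\lambda\tau^{1/4}$. On each of them, $\rho$ oscillates by at most $C\ell\tau^{1/4}\le1/\ell$. Call such a dyadic interval $V$ *good* if $\nu(V)\ge\sqrt\tau$. The mass outside the good intervals is at most
$$\tau+20/\ell+C\tau^{1/4}\le C/\ell .$$
On a good interval, $|\rho|\le\ell/4+1$, so $P(V),Q(V)\ge c\tau^{3/4}\ge2\tau$.

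For $D$ in (2), we have $\mathbb ED\le C\tau^5$. Thus $D\le\tau^{9/2}$ except with probability $C\sqrt\tau$. Assume this event, and fix a point $x$ in a good interval $V$ that is not a sample point. For each of $\nu,P,Q,P_n,Q_n$, the vector (3) is then a probability vector supported on $\{j:I_j\subset V\}$.

**Accuracy when the cells agree.** Suppose that both halves select $I$. Then $I\subset V$ and $P_n(I),Q_n(I)>\tau^2$. Therefore
$$|\log\hat r(x)-\rho(x)|\le CD\tau^{-2}+\Big|\log\frac{P(I)}{Q(I)}-\rho(x)\Big|\le\frac C\ell. \tag{8}$$

**Probability of disagreement.** Let $\pi,\pi'$ be probability vectors at total variation distance $d$. For an index $j$ in both supports, the common exponential variables make both select $j$ with probability
$$\Big(\sum_i\max\Big\{\frac{\pi_i}{\pi_j},\frac{\pi'_i}{\pi'_j}\Big\}\Big)^{-1}\ge\frac{\min\{\pi_j,\pi'_j\}}{1+d}.$$
Summing over $j$ shows that they disagree with probability at most $2d$. It thus suffices to compare each of $\pi_{P_n}$ and $\pi_{Q_n}$ with $\pi_\nu$. By symmetry, we treat $P_n$.

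**Population vectors.** Put $\eta=r(x)/(1+r(x))$. Define $F$ on $[0,\nu(V)]$ by linear interpolation of $F(\nu(I_j))=P(I_j)$, with $F(0)=0$. Both $F'(y)$ and $F(y)/y$ are within a factor $e^{1/\ell}$ of $\eta$, and $F(y)\le y$. The numbers $\ell\pi_\nu(j)$ and $\ell\pi_P(j)$ are the integrals over $[\nu(I_{j-1}),\nu(I_j)]$ of
$$\frac{1\{\tau^2<y<\tau\}}y\qquad\text{and}\qquad1\{\tau^2<F(y)<\tau\}\frac{F'(y)}{F(y)},$$
respectively. Both integrands are at least $e^{-2/\ell}/y$ on $(e\tau^2/\eta,\tau)$. Since $\log(1/\eta)\le1+|\rho(x)|$, we obtain
$$\mathrm{TV}(\pi_\nu,\pi_P)=1-\sum_j\min\{\pi_\nu(j),\pi_P(j)\}\le\frac{4+|\rho(x)|}\ell. \tag{9}$$

**Empirical vectors.** Call $j$ *light* if $\nu(I_j\setminus I_{j-1})\le\tau^2$, and let $W(x)$ be the sum of $\pi_\nu(j)$ over the light indices. At most $2\tau^{-2}$ indices are not light. Since $\chi$ is $\tau^{-2}$-Lipschitz, $|\pi_P(j)-\pi_{P_n}(j)|\le2D\tau^{-2}/\ell$ for every $j$. Together with (9), this gives
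$$\mathrm{TV}(\pi_\nu,\pi_{P_n})=\sum_j(\pi_\nu(j)-\pi_{P_n}(j))_+\le W(x)+\frac{8+|\rho(x)|}\ell. \tag{10}$$

It remains to integrate $W$. Let $S$ and $S'$ be the two halves of a dyadic interval, with $\nu(S')>0$. For $x\in S'$ and the index $j$ with $I_{j-1}=S'$, we have $\ell\pi_\nu(j)\le\nu(S)/\nu(S')$. Moreover, $\pi_\nu(j)=0$ unless $\nu(S\cup S')>\tau^2$. Hence
$$\ell\int W\,d\nu\le\sum_{S:\ \nu(S)\le\tau^2<\nu(S\cup S')}\nu(S)\le2 .$$
The last inequality holds because these $S$ are maximal dyadic intervals of mass at most $\tau^2$, and so are disjoint.

By (10), the $\nu$-integral of the disagreement probability over the good intervals is at most $C/\ell$. Adding (8) and the contributions of the excluded points and samples gives $\mathbb EL\le C/\ell$. ∎

## C. Proof of Theorem 3

Fix $n$ and an estimator, and let $R$ be its worst-case risk. Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $[0,1]$, and equal to one on $[\log1.05,\log1.5]$. Define the cells $U_i=[i!,i!+1)$ for $i\ge1$.

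For $\mathbf i,\mathbf j\in\mathbb N^n$ and $k\in\mathbb N$, put
$$F(\mathbf i,\mathbf j,k)=\mathbb E\,\psi(\log\hat r(z)),$$
where $x_a$, $y_a$ and $z$ are independent and uniform on $U_{i_a}$, $U_{j_a}$ and $U_k$, respectively.

By Fourier inversion, $\psi(\log A-\log B)=\int\hat\psi(\zeta)A^{\mathrm i\zeta}B^{-\mathrm i\zeta}d\zeta$ with $\hat\psi$ integrable. Average the two factors over their respective samples. For fixed $k$, this gives a representation
$$F(\mathbf i,\mathbf j,k)=\langle\alpha(\mathbf i),\beta(\mathbf j)\rangle,\qquad\|\alpha(\mathbf i)\|,\|\beta(\mathbf j)\|\le C, \tag{11}$$
in an $L_2$-space of the variables $(\omega,z,\zeta)$.

**Reduction to separate ranks.** Fix $\eta>0$. Ramsey's theorem states that every finite coloring of the $(2n+1)$-element subsets of $\mathbb N$ is constant on all such subsets of some infinite set $H$. Color a subset by the rounded values of $F$ over all its arrangements as $(\mathbf i,\mathbf j,k)$. We obtain numbers $F_o$ such that $|F-F_o|\le\eta$ for every tuple of distinct elements of $H$ with order type $o$.

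Suppose that $o$ and $o'$ differ by exchanging two neighboring entries, one from $\mathbf i$ and one from $\mathbf j$. Fix all other entries in $H$, leaving $N$ elements of $H$ in the gap where these two belong. Letting the two entries range over the gap produces vectors $\alpha_a,\beta_b$ in (11), for $1\le a,b\le N$.

Hilbert's inequality [20] states that the matrix with entries $1/(a-b)$ off the diagonal, and zero on it, has operator norm at most $\pi$. Therefore
$$(|F_o-F_{o'}|-2\eta)\sum_{a>b}\frac1{a-b}\le\Big|\sum_{a\ne b}\frac{\langle\alpha_a,\beta_b\rangle}{a-b}\Big|\le CN .$$
The sum on the left grows as $N\log N$. Letting $N\to\infty$ gives $|F_o-F_{o'}|\le2\eta$.

Two order types that agree on $(\mathbf i,k)$ and on $(\mathbf j,k)$ are connected by at most $n^2$ such exchanges. Thus, on tuples of distinct elements of $H$, the function $F$ is within $3n^2\eta$ of a function $F^*\in[0,1]$ of these two separate order types.

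**Two families of pairs.** Choose $k_1<\dots<k_N$ in $H$, with $N$ divisible by three, and let $q$ be uniform on the corresponding cells. For $\lambda\in[1.1,1.4]$, define two step functions:

- $r_\lambda^+$ equals $\lambda$ on the first $2N/3$ cells and $3-2\lambda$ on the rest.
- $r_\lambda^-$ equals $2\lambda-1$ on the first $N/3$ cells and $2-\lambda$ on the rest.

Both are decreasing, have $q$-mean one, and satisfy $J(r^\pm_\lambda q,q)<0.6$.

Take $\sigma$ to be the geometric mean of the left endpoints of the two cells adjacent to the jump. As $k_1\to\infty$, the kernel $e^{-x^2/(2\sigma^2)}$ tends uniformly to one on the earlier cells and to zero on the later cells. Hence the step functions are approximated on the support of $q$, uniformly in $x$ and $\lambda$, by members of $\mathcal M_{\rm ker}$ with $q$-mean one. Since $n$ is fixed and the loss is bounded, the risk at every pair $(r_\lambda^\pm q,q)$ is at most $R+\eta$ once $k_1$ is large.

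Let $z$ be uniform on the $l$-th cell. Put $u=l/N$, and let $v$ be the $p$-mass of the first $l$ cells. The $2n+1$ cell indices are distinct except with probability $O(n^2/N)$. Generate the samples by quantile transforms. When the indices are distinct, the two separate order types are those of $n$ uniform variables together with $v$, and of $n$ further uniform variables together with $u$. Averaging $F^*$ gives a function $\Gamma$, common to both families, such that
$$\mathbb E\,\psi(\log\hat r(z))=\Gamma(u,v)+O(n^2\eta+n^2/N). \tag{12}$$

Now restrict to grid points $u\in[0.49,0.51]$ and to $v\in[0.6,0.65]$. Each such $(u,v)$ occurs in both families, with
$$\lambda^+=v/u,\qquad\lambda^-=2-\frac{1-v}{1-u},$$
and both values lie in $[1.1,1.4]$. In the first family, $r(z)\in[1.1,1.4]$, so
$$|h(\hat r)-h(r)|\ge c\,(1-\psi(\log\hat r))\quad\text{at }z.$$
In the second, $r(z)\le0.9$, so $|h(\hat r)-h(r)|\ge c\,\psi(\log\hat r)$ at $z$.

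Integrate the two risks over $\lambda$, and change variables to $v$ in each cell, using $d\lambda^\pm/dv\ge1$. When the results are added, $\Gamma$ cancels by (12). For large $N$, a fixed positive fraction of the cells is used, and we obtain
$$R+\eta\ge c-C(n^2\eta+n^2/N).$$
Choosing $\eta$ small and $N$ large proves the theorem. ∎

## D. Proof of Theorem 4

Consider the dyadic intervals with lengths in $[n^{-\kappa-1},n^{\kappa+1}]$. To each such interval $I$, with halves $I_-$ and $I_+$, attach the coefficient $\mu(I_+)-\mu(I_-)$ of a measure $\mu$ and the function $(1_{I_+}-1_{I_-})/|I|$. To each interval of the largest length, also attach $\mu(I)$ and $1_I/|I|$.

Denote these coefficients, functions and intervals by $d_e(\mu)$, $H_e$ and $I_e$. We have $\|H_e\|_1=1$, and the indices form $N\le C_\kappa\log n$ layers of disjoint intervals. The sum $\Pi f=\sum_ed_e(f)H_e$ is a histogram of $f$ with cell length at most $n^{-\kappa-1}$. Hence $\|\Pi f-f\|_1\le n^{-\kappa-1}\|f'\|_1\le C/n$.

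Let $\tau=n^{-1/2}$ and $T(y)=\operatorname{sign}(y)(|y|-\tau)_+$. Define
$$\Phi(\mu)=\sum_eT(d_e(\mu))H_e,\qquad\hat f=\Phi(P_n)-\Phi(Q_n).$$

The function $y-T(y)$ is 1-Lipschitz and bounded by $\tau$. Whatever the common part of $p$ and $q$ may be, we therefore have
$$\|\Phi(P)-\Phi(Q)-\Pi f\|_1\le\sum_e\min\{|d_e(f)|,2\tau\}\le\sqrt{2\tau}\sum_e|d_e(f)|^{1/2}. \tag{13}$$
For each of the two normal densities $\phi=\phi(\cdot;\mu_i,\sigma_i)$, the sum of $|d_e(\phi)|^{1/2}$ over one layer is at most $C$. If $|I_e|\ge\sigma_i$, which includes the coarsest layers, this follows from the Gaussian tail bound. Otherwise, it follows from
$$|d_e(\phi)|\le C(|I_e|/\sigma_i)^2\exp\{-\operatorname{dist}(I_e,\mu_i)^2/(4\sigma_i^2)\}.$$
Thus (13) is at most $CN\sqrt\tau$.

Finally, put $Z_e=d_e(P_n)-d_e(P)$, so that $\mathbb EZ_e^2\le P(I_e)/n$. If $P(I_e)\ge\tau/2$, then
$$\mathbb E|T(d_e(P_n))-T(d_e(P))|\le\mathbb E|Z_e|\le P(I_e)\sqrt{2/(n\tau)}.$$
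Otherwise, $T(d_e(P))=0$ and $|T(d_e(P_n))|\le(|Z_e|-\tau/2)_+\le Z_e^2/(2\tau)$, so the same bound holds because $n\tau\ge1$. Summing over $e$ gives $\mathbb E\|\Phi(P_n)-\Phi(P)\|_1\le CN/\sqrt{n\tau}$, and likewise for $Q$. Therefore
$$\mathbb E\|\hat f-f\|_1\le CN\big(\sqrt\tau+(n\tau)^{-1/2}\big)+C/n\le C_\kappa n^{-1/4}\log n.\qquad∎$$
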